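# Approximate convexity and maxima of smooth one-parameter families

Claude

*Autonomous unpublished manuscript*

**Abstract** A locally Lipschitz function $f$ on an open set $U\subset\mathbb R^n$ is proved to be approximately convex exactly when $f(x)=\max_{s\in[0,1]}g(x,s)$ on all of $U$, with $g$ of class $C^1$ jointly in $(x,s)$. The result extends to Banach spaces having an equivalent norm with locally uniformly rotund dual norm, hence to reflexive spaces of any density. There, the existence of such a $g$ is equivalent to $f$ being lower-$C^1$ (with norm continuous derivative), and also to its Clarke subdifferential being submonotone and norm upper semicontinuous with norm compact values. In an arbitrary separable Banach space, the locally Lipschitz directionally approximately convex functions are the maxima over $[0,1]$ of functions of $(x,s)$ with weak\* continuous Gâteaux derivative. This last statement fails in every nonseparable space.

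## 1 Introduction

Let $U$ be a nonempty open subset of a real Banach space $X$. Following Spingarn [19], we say that a locally Lipschitz function $f:U\to\mathbb R$ is *lower-$C^1$* if each point of $U$ has a neighborhood $V$ on which

$$f(x)=\max_{s\in S}g(x,s), \tag{1}$$

where $S$ is a compact Hausdorff space and both $g$ and $D_xg$ are continuous on $V\times S$. Spingarn worked in $\mathbb R^n$. In infinite dimensions we understand the continuity of $D_xg$ with respect to the norm of $X^*$.

This class is closely tied to the following notions, which come from [15], [19], [11] and [4]. We write $\partial f$ for the Clarke subdifferential and $B(x,\delta)$ for an open ball.

**Definition 1** *The function $f$ is approximately convex if to each $x_0\in U$ and $\varepsilon>0$ there corresponds $\delta>0$ such that*

$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+\varepsilon t(1-t)\|x-y\| \tag{2}$$

*for $x,y\in B(x_0,\delta)$ and $t\in(0,1)$. The operator $\partial f$ is submonotone if the same holds with (2) replaced by*

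$$\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|,\qquad x^*\in\partial f(x),\ y^*\in\partial f(y). \tag{3}$$

*In the directional versions of these properties, a unit vector $e$ is also given, $\delta$ may depend on $e$, and the inequality is required only when $x\ne y$ and $(x-y)/\|x-y\|\in B(e,\delta)$.*

Daniilidis and Georgiev proved that, in any Banach space, a locally Lipschitz $f$ is approximately convex exactly when $\partial f$ is submonotone [4, Theorem 2]. They proved the same for the directional versions [4, Theorem 13]. Together with Spingarn's theorem, this identifies all these properties with the lower-$C^1$ property in $\mathbb R^n$ [4, Corollary 3]. The first equivalence was later extended to lower semicontinuous functions by Ngai and Penot [16] and by Daniilidis, Jules and Lassonde [5].

Representations of type (1) in infinite dimensions have been studied in [18], [11] and [16]. Duda and Zajíček [8] represent functions that are semiconvex with a uniform modulus on a superreflexive space as suprema of differentiable functions. For related finite dimensional results see [6] and [21]. These representations concern smoothness in $x$. Joint smoothness is classical for a Lipschitz convex function on $\mathbb R^n$, at the price of $n$ parameters: if $e$ is its Moreau envelope, then $f(x)=\max_y\{e(y)-\frac12\|x-y\|^2\}$, compare [14].

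We add a much stronger condition to the equivalences of [4]. In (1) one can take $V=U$ and $S=[0,1]$, with $g$ smooth in both variables and with every Clarke subgradient of $f$ equal to $D_xg$ at a maximizer. In $\mathbb R^n$ this holds, with $g\in C^1$, for all locally Lipschitz approximately convex functions. In infinite dimensions we obtain two theorems.

- In spaces with enough Lipschitz $C^1$ functions, among them all reflexive spaces, such a $g\in C^1$ exists exactly when $f$ is lower-$C^1$. This happens exactly when $\partial f$ is submonotone and norm upper semicontinuous with norm compact values (Theorem 2).
- In every separable space, such a $g$ with weak\* continuous Gâteaux derivative exists exactly when $f$ is directionally approximately convex (Theorem 13).

No uniformity of $\delta$ with respect to $x_0$ is assumed. Examples at the end show that neither the additional condition on $\partial f$ in the first theorem nor separability in the second can be omitted.

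The proof has two parts. First, the subgradients of $f$ are coded by points of the Cantor set, as in the Banach–Mazur theorem. Second, $f$ is lowered to a smooth function which touches it precisely on the set of codes. The scheme of successive corrections in the second part resembles that of the smooth extension theorems [1], [13]. Those theorems rest on smooth approximation of all Lipschitz functions with control of the Lipschitz constant, which is not needed here. Smoothing by convolution along finitely many directions is a known device, see [10].

## 2 Characterization of lower-$C^1$ functions

We denote by $B_X$ the closed unit ball of $X$ and by $\overline{\mathrm{co}}^{\,*}$ the weak\* closed convex hull. From [3, Chapter 2] we use the sum and product rules, Lebourg's mean value theorem, and the following two facts. If $x_k\to x$ and $x_k^*\in\partial f(x_k)$, then all weak\* cluster points of $(x_k^*)$ lie in $\partial f(x)$. If $\partial f(x)$ is a singleton, then its element is the Gâteaux derivative $Df(x)$.

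We call $\partial f$ *norm-usco* if its values are norm compact and, for all $x_0$ and $\varepsilon>0$, one has $\partial f(x)\subset\partial f(x_0)+\varepsilon B_{X^*}$ for $x$ near $x_0$. This is automatic in finite dimensions. The hypothesis on the space is the following.

**(P)** Every open subset of $X$ has the form $\{b>0\}$ for some Lipschitz $C^1$ function $b:X\to[0,\infty)$.

**Theorem 2** *Let $X$ be a Banach space with property (P), let $U\subset X$ be open and let $f:U\to\mathbb R$ be locally Lipschitz. The following are equivalent:*

*(i) $f$ is approximately convex and $\partial f$ is norm-usco.*

*(ii) $\partial f$ is submonotone and norm-usco.*

*(iii) $\partial f$ is directionally submonotone and norm-usco.*

*(iv) $f$ is lower-$C^1$.*

*(v) There is $g\in C^1(U\times\mathbb R)$ such that*

$$f(x)=\max_{s\in[0,1]}g(x,s)\qquad\text{for all }x\in U. \tag{4}$$

*Moreover, $g$ can be chosen so that, for all $x\in U$,*

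$$g(x,s)<f(x)\ \text{ if } s\notin[0,1],\qquad \partial f(x)=\{D_xg(x,s):\ g(x,s)=f(x)\}. \tag{5}$$

Note that no closure or convex hull is taken in (5).

**Proof.** The implication (i)⟹(ii) is [4, Theorem 2], while (ii)⟹(iii) and (v)⟹(iv) are obvious. The main implication (iii)⟹(v), together with (5), is the case $K=B_X$ of Proposition 12. That proposition is proved in Sections 3 and 4, independently of the present theorem.

It remains to check (iv)⟹(i). Take a representation (1) near $x_0$ and let $\varepsilon>0$. Since $S$ is compact, there is a ball $W$ centered at $x_0$ such that

$$\|D_xg(x,s)-D_xg(x_0,s)\|\le\varepsilon\qquad(x\in W,\ s\in S).$$

On $W$, each $g(\cdot,s)$ is therefore the sum of an affine and an $\varepsilon$-Lipschitz function, and satisfies (2) with $2\varepsilon$. This inequality passes to the maximum, so $f$ is approximately convex.

Let $M(x)$ be the set of maximizers in (1). The set $A=\{D_xg(x_0,s):s\in M(x_0)\}$ is norm compact and contained in $\partial f(x_0)$, and the same is true of its closed convex hull $A'$. The compact set $\{s:\operatorname{dist}(D_xg(x_0,s),A)\ge\varepsilon\}$ misses $M(x_0)$. After shrinking $W$, it misses $M(y)$ for all $y\in W$. For $x,y\in W$ and $s\in M(y)$ we get

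$$f(y)-f(x)\le g(y,s)-g(x,s)\le\max_{x^*\in A'}\langle x^*,y-x\rangle+2\varepsilon\|y-x\|.$$

Hence $\partial f(W)\subset A'+2\varepsilon B_{X^*}$. As $\varepsilon$ is arbitrary, $\partial f(x_0)=A'$ and $\partial f$ is norm-usco. □

The next lemma supplies spaces with property (P). It is a variant of Vanderwerff's result on smooth partitions of unity [20]. We include the argument because we need Lipschitz functions. As usual, LUR stands for locally uniformly rotund.

**Lemma 3** *If $X$ has an equivalent norm whose dual norm is LUR, then $X$ has property (P).*

**Proof.** We use two known consequences of the hypothesis. First, every Lipschitz convex function on $X$ is a uniform limit of Lipschitz convex $C^1$ functions, namely of its infimal convolutions with multiples of the square of that norm (see [20], [2]). Second, $X$ has an equivalent LUR norm $|\cdot|$, by Haydon's theorem [12].

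The function $c(x)=\sqrt{1+|x|^2}$ is convex and Lipschitz. For each $y$ choose a continuous affine function $\ell_y\le c$ with $\ell_y(y)=c(y)$. Then

$$c(x)-\ell_y(x)\ge c(x)+c(y)-2c\left(\tfrac{x+y}{2}\right)\ge0 .$$

Suppose that $c(x_k)-\ell_y(x_k)\to0$. Since $\sqrt{1+t^2}$ is increasing and strictly convex for $t\ge0$, we get $|x_k|\to|y|$ and $|x_k+y|\to2|y|$. Thus $x_k\to y$.

It follows that an open set $O$ is the union of the sets

$$A_j=\{y\in O:\ c-\ell_y\ge1/j\ \text{ on }X\setminus O\},\qquad j\ge1 .$$

If $A_j\neq\emptyset$, then $c-\sup_{y\in A_j}\ell_y$ is a difference of Lipschitz convex functions. It vanishes on $A_j$ and is at least $1/j$ off $O$. Approximate it within $1/(4j)$ by a Lipschitz $C^1$ function and compose with a cut-off. This gives a Lipschitz $C^1$ function $b_j:X\to[0,1]$ equal to $1$ on $A_j$ and to $0$ off $O$. The sum of the functions $2^{-j}b_j/(1+\operatorname{Lip}b_j)$ is as required. □

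The hypothesis of Lemma 3 holds for reflexive spaces, for spaces with separable dual and for $c_0(\Gamma)$; see [7, Chapters II and VII].

**Corollary 4** *The conclusions of Theorem 2 hold in all these spaces. In particular, a locally Lipschitz function on an open set $U\subset\mathbb R^n$ is approximately convex if and only if it has the form (4) with $g\in C^1(U\times\mathbb R)$.*

We do not know whether (P) can be omitted from Theorem 2.

## 3 Smooth minorants with prescribed contact set

We treat Fréchet and Gâteaux smoothness together. In this section $\Omega$ is an open subset of a Banach space $Z\ne\{0\}$, and $K\subset B_Z$ is a symmetric set with dense linear span. Put

$$q(\zeta)=\sup_{u\in K}\langle\zeta,u\rangle,\qquad\zeta\in Z^*.$$

Then $q$ is a weak\* lower semicontinuous norm and $q\le\|\cdot\|$. On bounded sets, $q$-convergence implies weak\* convergence. For a locally Lipschitz $G:\Omega\to\mathbb R$ let

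$$\operatorname{osc}(G,a)=\inf_{r>0}\ \operatorname{diam}_q\,\partial G(B(a,r)\cap\Omega).$$

This is a finite upper semicontinuous function of $a\in\Omega$.

**Definition 5** *A locally Lipschitz function $G$ is $q$-smooth if $\operatorname{osc}(G,\cdot)=0$, that is, if $\partial G$ is single-valued and $q$-continuous. It is $q$-compact if, for every $\varepsilon>0$, each point has a neighborhood $V$ such that $\partial G(V)$ is covered by finitely many $q$-balls of radius $\varepsilon$.*

Both properties are local and are preserved by sums and products. Every $q$-smooth function is $q$-compact. Moreover, $q$-smoothness is preserved by composition with $C^1$ functions of one variable, and by series $\sum b_j$ with $\sum(\sup|b_j|+\operatorname{Lip}b_j)<\infty$.

Throughout this section we assume:

**(P$_q$)** Every open subset of $Z$ has the form $\{b>0\}$ for some Lipschitz $q$-smooth function $b:Z\to[0,\infty)$.

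The first lemma shows that finitely many directions nearly determine the subgradients of a $q$-compact function.

**Lemma 6** *Let $G$ be $q$-compact on $\Omega$ and let $a\in\Omega$.*

*(a) For every $\varepsilon>0$ there is a finite symmetric set $D\subset K$, containing a nonzero vector, such that for all small $r>0$*

$$q(\zeta-\zeta')\le\max_{u\in D}\langle\zeta-\zeta',u\rangle+\varepsilon\qquad\text{for }\zeta,\zeta'\in\overline{\mathrm{co}}^{\,*}\partial G(B(a,2r)). \tag{6}$$

*(b) Let $G$ be Lipschitz on $B(a,2r)\subset\Omega$, let $T\subset B(0,r)$ be nonempty and compact, and let $H:B(a,r)\to\mathbb R$ satisfy*

$$H(w')-H(w)\le\max_{h\in T}\,[G(w'+h)-G(w+h)] \tag{7}$$

*for all $w,w'\in B(a,r)$. Then $H$ is Lipschitz and $q$-compact, and $\partial H(W)\subset\overline{\mathrm{co}}^{\,*}\partial G(W+T)$ for every open ball $W\subset B(a,r)$.*

**Proof.** (a) Let $\eta=\varepsilon/5$. There is a convex hull $A$ of a finite set such that $\partial G(B(a,2r))\subset A+\{q\le\eta\}$ for small $r$. The right-hand side is convex and weak\* closed, so it contains $\overline{\mathrm{co}}^{\,*}\partial G(B(a,2r))$. Since $A-A$ is norm compact, we can choose $D$ with $q(\xi)\le\max_{u\in D}\langle\xi,u\rangle+\eta$ on $A-A$. Every difference $\zeta-\zeta'$ in (6) lies within $q$-distance $2\eta$ of $A-A$, and (6) follows.

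(b) Let $\sigma$ be the support function of the bounded set $\partial G(W+T)$. By (7) and Lebourg's theorem, $H(w')-H(w)\le\sigma(w'-w)$ on $W$. This gives the Lipschitz property and the inclusion.

Now fix $w_0\in B(a,r)$ and $\eta>0$. By compactness of $w_0+T$, the set $\partial G(W+T)$ is covered by finitely many $q$-balls of radius $\eta$ when $W$ is a small ball around $w_0$. As in (a), its weak\* closed convex hull lies in $A+\{q\le\eta\}$ for a norm compact set $A$. Thus $\partial H(W)$ is covered by finitely many $q$-balls of radius $2\eta$. □

The next lemma uses the usual construction of partitions of unity from $\sigma$-discrete covers, compare [7, Chapter VIII].

**Lemma 7** *Let $G:\Omega\to\mathbb R$ and let $\mathcal V$ be a cover of $\Omega$ by open subsets. For each $V\in\mathcal V$, let $\mathcal H_V$ be a family of $q$-compact functions on $V$ with $\inf_{H\in\mathcal H_V}\sup_V|H-G|=0$. Given $\varepsilon>0$, there are a locally finite partition of unity $(\varphi_i)$, sets $V_i\in\mathcal V$ containing $\operatorname{supp}\varphi_i$, and $H_i\in\mathcal H_{V_i}$ such that $G'=\sum_i\varphi_iH_i$ is $q$-compact, $|G'-G|\le\varepsilon$, and for all $w\in\Omega$*

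$$\partial G'(w)\subset\sum_i\varphi_i(w)\,\partial H_i(w)+\varepsilon B_{Z^*}, \tag{8}$$

$$\operatorname{osc}(G',w)\le\max_i\operatorname{osc}(H_i,w)+2\varepsilon . \tag{9}$$

*In (8) and (9), $i$ runs over the finitely many indices with $w\in\operatorname{supp}\varphi_i$.*

**Proof.** By Stone's theorem [9, Theorem 4.4.1], $\mathcal V$ has an open refinement $\bigcup_n\mathcal O_n$ in which each family $\mathcal O_n$ is discrete in $\Omega$. For each member $O$ choose a $1$-Lipschitz $q$-smooth $b_O\ge0$ with $O=\{b_O>0\}$. Fix a $C^1$ function $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

For each pair $(n,m)$ of positive integers consider the family $(\theta(mb_O))_{O\in\mathcal O_n}$. List these families as $(\theta_i)_{i\in I_l}$, $l\ge1$, with disjoint index sets. Each $\sigma_l=\sum_{i\in I_l}\theta_i$ is $q$-smooth on $\Omega$, takes values in $[0,1]$ and has bounded derivative. Every point has a neighborhood on which some $\sigma_l$ equals $1$. Therefore

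$$\varphi_i=\theta_i\prod_{j<l}(1-\sigma_j),\qquad i\in I_l,$$

defines a locally finite $q$-smooth partition of unity subordinate to $\mathcal V$. There are constants $M_l\ge1$ with $\|D\varphi_i\|\le M_l$ for $i\in I_l$. For each $l$, the supports of these $\varphi_i$ are pairwise disjoint.

For $i\in I_l$ choose $V_i\supset\operatorname{supp}\varphi_i$ and $H_i\in\mathcal H_{V_i}$ with $|H_i-G|\le\varepsilon2^{-l}/M_l$. Then $G'$ is $q$-compact and $|G'-G|\le\varepsilon$. Since $\sum_iD\varphi_i=0$, the sum and product rules give

$$\partial G'(w)\subset\sum_i\varphi_i(w)\,\partial H_i(w)+\sum_i(H_i(w)-G(w))\,D\varphi_i(w).$$

The last sum has norm at most $\varepsilon$, which proves (8). Finally, (9) follows from (8) at points near $w$, because the $\varphi_i$ are continuous and the $\partial H_i$ are locally bounded. □

From now on we fix a relatively closed set $\Sigma\subset\Omega$ and a weak\* continuous map $v:\Sigma\to Z^*$.

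**Definition 8** *A locally Lipschitz function $G$, defined on an open subset of $\Omega$, is supported by $v$ if the following holds. For each point $a\in\Sigma$ of its domain, each finite dimensional subspace $N\subset Z$ and each $\varepsilon>0$, there is $\delta>0$ such that*

$$G(z+h)\ge G(z)+\langle v(z),h\rangle-\varepsilon\|h\| \tag{10}$$

*whenever $z\in\Sigma\cap B(a,\delta)$, $h\in N$ and $\|h\|\le\delta$.*

In this case $v(a)\in\partial G(a)$ at every such point $a$. The following lemma is the main step of the construction.

**Lemma 9** *Let $G:\Omega\to\mathbb R$ be $q$-compact and supported by $v$. Assume that $\partial G(w)\subset\Lambda(w)B_{Z^*}$ and $\operatorname{osc}(G,w)<\kappa$ for all $w$, where $\Lambda\ge0$ is continuous and $\kappa\in(0,+\infty]$. For every $\varepsilon>0$ there is a $q$-compact function $\widetilde G$ on $\Omega$, supported by $v$, such that for all $w\in\Omega$:*

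*(a) $G(w)-2\varepsilon\le\widetilde G(w)\le G(w)$, and $\widetilde G=G$ on $\Sigma$;*

*(b) $\partial\widetilde G(w)\subset(\Lambda(w)+4\varepsilon)B_{Z^*}$;*

*(c) $q\le2\kappa+4\varepsilon$ on $\partial(\widetilde G-G)(w)$;*

*(d) $\operatorname{osc}(\widetilde G,w)<12\varepsilon$.*

**Proof.** For $a\in\Omega$ choose $D$ by Lemma 6(a) and put $N=\operatorname{span}D$. Call $B(a,r)$ *adapted* to $G$ if the following hold:

- $B(a,2r)\subset\Omega$, and $\Lambda$ varies by at most $\varepsilon$ on this ball;
- the set $C=\overline{\mathrm{co}}^{\,*}\partial G(B(a,2r))$ has $q$-diameter less than $\kappa$;
- inequality (6) holds.

All small balls centered at $a$ are adapted, since taking $\overline{\mathrm{co}}^{\,*}$ does not change the $q$-diameter. For an adapted ball, $G$ is Lipschitz on $B(a,2r)$.

By a *local modification* of $G$ we mean either a restriction of $G$ to an open set, or a function $H$ on an adapted ball satisfying (7) for some compact $T\subset B(0,r)$. In the second case $H$ is $q$-compact and $\partial H$ takes its values in $C$, by Lemma 6(b). In both cases, at every point $w$ of the domain of $H$,

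$$\partial H(w)\subset(\Lambda(w)+\varepsilon)B_{Z^*},\qquad q\le\kappa\ \text{ on }\partial H(w)-\partial G(w),\qquad\operatorname{osc}(H,w)<\kappa .$$

By (8) and (9), any $G'$ obtained from local modifications through Lemma 7 therefore satisfies

$$\partial G'(w)\subset(\Lambda(w)+2\varepsilon)B_{Z^*},\qquad q\le\kappa+\varepsilon\ \text{ on }\partial(G'-G)(w),\qquad\operatorname{osc}(G',w)<\kappa+2\varepsilon. \tag{11}$$

We apply this procedure twice.

*Step 1: reducing the oscillation on $\Sigma$.* For $a\in\Sigma$, take an adapted ball $V=B(a,r)$ so small that (10) and

$$|\langle v(z)-v(a),h\rangle|\le\varepsilon\|h\| \tag{12}$$

hold for all $z\in\Sigma\cap V$ and all $h\in N$ with $\|h\|\le r$. Let $L$ be a Lipschitz constant of $G$ on $B(a,2r)$. For $0<\rho<r$ and $w\in V$ set

$$H_\rho(w)=\min_{h\in N,\ \|h\|\le\rho}\big\{G(w+h)-\langle v(a),h\rangle+3\varepsilon\|h\|\big\}. \tag{13}$$

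These are local modifications of $G$. They satisfy $H_\rho\le G$ and converge to $G$ uniformly on $V$ as $\rho\to0$.

If $w=z\in\Sigma\cap V$, the expression in braces is at least $G(z)+\varepsilon\|h\|$, by (10) and (12). Hence $H_\rho=G$ on $\Sigma\cap V$. If $h$ is a minimizer for an arbitrary $w\in V$, the same estimate gives

$$G(w)\ge H_\rho(w)\ge G(z)+\varepsilon\|h\|-L\|w-z\|,$$

and so

$$\varepsilon\|h\|\le2L\|w-z\|\qquad\text{for all }z\in\Sigma\cap V. \tag{14}$$

We claim that $H_\rho$ is supported by $v$. Fix $z_0\in\Sigma\cap V$, a finite dimensional subspace $N'$ and $\varepsilon'\in(0,\varepsilon]$. Let $z\in\Sigma$ be close to $z_0$, let $k\in N'$ be small, and let $h$ be a minimizer for $w=z+k$. By (14), $h$ is small as well. So Definition 8, applied to $G$ with $z_0$, $N+N'$ and $\varepsilon'$, and then (12), yield

$$\begin{aligned}H_\rho(z+k)&\ge G(z)+\langle v(z),k+h\rangle-\varepsilon'\|k+h\|-\langle v(a),h\rangle+3\varepsilon\|h\|\\&\ge H_\rho(z)+\langle v(z),k\rangle-\varepsilon'\|k\| .\end{aligned}$$

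This proves the claim.

Next we estimate $\operatorname{osc}(H_\rho,z_0)$. For $w$ near $z_0$, a minimizer $h$ has norm less than $\rho/2$, by (14). If $u\in D$ and $t>0$ is small, then $h-tu$ is admissible in (13) for the point $w+tu$. Thus

$$H_\rho(w+tu)\le H_\rho(w)+t\langle v(a),u\rangle+3\varepsilon t .$$

Since $D$ is symmetric, $|\langle\zeta-v(a),u\rangle|\le3\varepsilon$ for $u\in D$, $\zeta\in\partial H_\rho(w)$ and $w$ near $z_0$. These subgradients lie in $C$, so (6) gives $\operatorname{osc}(H_\rho,z_0)\le7\varepsilon$.

Apply Lemma 7 to the cover formed by these balls $V$, with the functions $H_\rho$, and by $\Omega\setminus\Sigma$, with the function $G$ itself. The resulting $q$-compact function $G'$ satisfies (11) and $G-\varepsilon\le G'\le G$. On $\Sigma$ we have $G'=G$ and $\operatorname{osc}(G',\cdot)\le9\varepsilon$. Moreover, near any point of $\Sigma$,

$$G'(z+k)-G'(z)=\sum_i\varphi_i(z+k)\,[H_i(z+k)-H_i(z)]\qquad(z\in\Sigma),$$

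where only finitely many $H_i$ occur, each supported by $v$. Hence $G'$ is supported by $v$.

*Step 2: reducing the oscillation elsewhere.* We now work with $G'$, $\Lambda+2\varepsilon$ and $\kappa+2\varepsilon$ in place of $G$, $\Lambda$ and $\kappa$. The set $O=\{\operatorname{osc}(G',\cdot)<10\varepsilon\}$ is open and contains $\Sigma$.

For $a\in\Omega\setminus\Sigma$, take a ball $V=B(a,r)$ adapted to $G'$ and disjoint from $\Sigma$, with its associated $D$ and $N$. Let $L$ be a Lipschitz constant of $G'$ on $B(a,2r)$. For $0<\rho<r$, let $\psi_\rho$ be a smooth probability density on $N$ with support in $\{\|h\|\le\rho\}$, and set

$$H_\rho(w)=\int_NG'(w+h)\,\psi_\rho(h)\,dh-L\rho,\qquad w\in V.$$

These are local modifications of $G'$. They satisfy $H_\rho\le G'$ and converge to $G'$ uniformly on $V$ as $\rho\to0$.

For $u\in N$, the derivative of $H_\rho$ in the direction $u$ exists and equals $-\int_NG'(w+h)\,\partial_u\psi_\rho(h)\,dh$. It is continuous in $w$, and therefore equals $\langle\zeta,u\rangle$ for every $\zeta\in\partial H_\rho(w)$. By (6), $\operatorname{osc}(H_\rho,\cdot)\le\varepsilon$ on $V$.

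Apply Lemma 7 to these balls, with the functions $H_\rho$, and to $O$, with the function $G'$. Call the result $\widetilde G$. By local finiteness, $\widetilde G=G'$ on a neighborhood of $\Sigma$, so $\widetilde G$ is supported by $v$. Since also $G'-\varepsilon\le\widetilde G\le G'$, we have (a). Property (d) follows from (9). Properties (b) and (c) follow by combining the estimates (11) of the two steps. □

**Proposition 10** *Let $F:\Omega\to\mathbb R$ be $q$-compact and supported by $v$. Then there is a $q$-smooth function $g\le F$ on $\Omega$ such that $\{g=F\}=\Sigma$ and $Dg=v$ on $\Sigma$.*

**Proof.** A continuous partition of unity gives a continuous $\Lambda\ge0$ with $\partial F(w)\subset\Lambda(w)B_{Z^*}$ for all $w$. Put $G_0=F$. For $k\ge1$, obtain $G_k$ from $G_{k-1}$ by Lemma 9 with $\varepsilon=2^{-k}$. Here we take $\kappa=+\infty$ if $k=1$, and $\kappa=12\cdot2^{-(k-1)}$ otherwise. For $k\ge1$ and $w\in\Omega$ we then have

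$$\partial G_k(w)\subset(\Lambda(w)+4)B_{Z^*},\qquad\operatorname{osc}(G_k,w)<12\cdot2^{-k},\qquad q\le26\cdot2^{-k}\ \text{ on }\partial(G_{k+1}-G_k)(w).$$

By Lemma 9(a), the $G_k$ converge uniformly to a function $G_\infty\le F$ which equals $F$ on $\Sigma$. The first estimate shows that $G_\infty$ is locally Lipschitz.

Put $R_k=G_\infty-G_k$. Let $u\in K$, $t>0$ and $[w,w+tu]\subset\Omega$. Applying Lebourg's theorem to each $G_{j+1}-G_j$ and summing over $j\ge k$, we get

$$R_k(w+tu)-R_k(w)\le52\cdot2^{-k}\,t .$$

So $q\le52\cdot2^{-k}$ on $\partial R_k(w)$. As $\partial G_\infty\subset\partial G_k+\partial R_k$, it follows that $\operatorname{osc}(G_\infty,\cdot)\le116\cdot2^{-k}$ for every $k$. Hence $G_\infty$ is $q$-smooth.

For $z\in\Sigma$ we have $v(z)\in\partial G_k(z)$, so $q(DG_\infty(z)-v(z))\le64\cdot2^{-k}$ for every $k$. Thus $DG_\infty=v$ on $\Sigma$.

Finally, choose a $q$-smooth $\tau\ge0$ with $\{\tau>0\}=\Omega\setminus\Sigma$. Its derivative vanishes on $\Sigma$, where $\tau$ is minimal. The function $g=G_\infty-\tau$ has the required properties. □

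## 4 Directional approximate convexity and one-parameter families

We return to an open subset $U$ of $X$. Let $K\subset B_X$ be symmetric with dense linear span, and let $q$ be the associated norm on $X^*$. On $Z=X\times\mathbb R$ we use the norm $\|x\|+|s|$ and the set $(K\times\{0\})\cup\{(0,\pm1)\}$. The associated norm on $Z^*$ is $(x^*,\lambda)\mapsto\max\{q(x^*),|\lambda|\}$, and we again denote it by $q$.

When $K=B_X$, the norm $q$ is the dual norm on both $X^*$ and $Z^*$. In this case $q$-smooth means $C^1$, property (P$_q$) is (P), and a function with norm-usco subdifferential is $q$-compact.

Property (P$_q$) passes from $X$ to $Z$. Indeed, an open subset of $Z$ is a union of sets $O_I\times I$, where $I$ runs over the bounded open intervals with rational endpoints and $O_I\subset X$ is open. Choose bounded Lipschitz functions $b_I\ge0$ and $\beta_I\ge0$, respectively $q$-smooth and $C^1$, which are positive exactly on $O_I$ and on $I$. Then use $\sum_Ic_I\,b_I(x)\beta_I(s)$ with sufficiently small $c_I>0$.

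We now code the subgradients by one real number. The embedding used in the proof is an instance of a known property of perfect maps between metrizable spaces, see Pasynkov [17].

**Lemma 11** *Let $f:U\to\mathbb R$ be $q$-compact. There are a set $\Sigma\subset U\times[0,1]$, closed in $U\times\mathbb R$, and a $q$-continuous map $p:\Sigma\to X^*$ such that*

$$\partial f(x)=\{p(x,s):(x,s)\in\Sigma\}\qquad\text{for all }x\in U.$$

**Proof.** Give the graph $\mathcal G$ of $\partial f$ the metric induced by $\|\cdot\|$ and $q$. We first note the following property.

(∗) If $(x_k,x_k^*)\in\mathcal G$ and $x_k\to x\in U$, then a subsequence converges in $\mathcal G$.

Indeed, $(x_k^*)$ is $q$-totally bounded, so it has a $q$-Cauchy subsequence. Being norm bounded, this subsequence has a weak\* cluster point $x^*$, which lies in $\partial f(x)$. By the weak\* lower semicontinuity of $q$, the subsequence $q$-converges to $x^*$.

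For each $k\ge2$, Stone's theorem gives an open cover $\bigcup_n\mathcal O_{k,n}$ of $U$ such that each family $\mathcal O_{k,n}$ is discrete in $U$ and, for each member $O$, the set $\partial f(O)$ is covered by finitely many $q$-balls of radius $1/k$. List their centers, with repetitions, as $\zeta_{k,O,j}$, $j\ge1$. For $(x,x^*)\in\mathcal G$ define

$$\iota_{k,n,j}(x,x^*)=\sum_{O\in\mathcal O_{k,n}}\min\{1,\operatorname{dist}(x,X\setminus O)\}\cdot\min\{1,q(x^*-\zeta_{k,O,j})\}.$$

Locally, at most one term is nonzero. These countably many functions thus define a continuous map $\iota$ from $\mathcal G$ into the Hilbert cube $Q$.

Suppose that $\iota(x,x^*)=\iota(x,y^*)$. Given $k$, choose $n$ and $O\in\mathcal O_{k,n}$ with $x\in O$, and then $j$ with $q(x^*-\zeta_{k,O,j})\le1/k$. The same inequality then holds for $y^*$, so $q(x^*-y^*)\le2/k$. Hence $x^*=y^*$.

The map $J(x,x^*)=(x,\iota(x,x^*))$ is therefore a continuous injection of $\mathcal G$ into $U\times Q$. By (∗) it is a closed map, hence a homeomorphism onto a closed set. Let $\pi$ be a continuous map of the Cantor set $\Delta\subset[0,1]$ onto $Q$. It suffices to put

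$$\Sigma=\{(x,s)\in U\times\Delta:\ (x,\pi(s))\in J(\mathcal G)\},\qquad(x,p(x,s))=J^{-1}(x,\pi(s)).\qquad\square$$

**Proposition 12** *Assume that $X$ has property (P$_q$). Let $f:U\to\mathbb R$ be $q$-compact, with $\partial f$ directionally submonotone. Then there is a $q$-smooth function $g$ on $U\times\mathbb R$ satisfying (4) and (5).*

**Proof.** Take $\Sigma$ and $p$ from Lemma 11, and set

$$\Omega=U\times\mathbb R,\qquad F(x,s)=f(x),\qquad v(x,s)=(p(x,s),0).$$

Since $\partial F(x,s)=\partial f(x)\times\{0\}$, the function $F$ is $q$-compact. The map $v$ is locally bounded and $q$-continuous, hence weak\* continuous.

Let us check that $F$ is supported by $v$. Fix $x_0\in U$, $\varepsilon>0$ and a finite dimensional subspace of $Z$, and let $N_0$ be its projection on $X$. The unit sphere of $N_0$ is compact. Hence there is $\delta>0$ such that $B(x_0,2\delta)\subset U$ and (3) holds for all $x,y$ in this ball with $x-y\in N_0$.

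Let $x\in B(x_0,\delta)$, $x^*\in\partial f(x)$, and $h\in N_0$ with $0<\|h\|\le\delta$. By Lebourg's theorem, $f(x+h)-f(x)=\langle y^*,h\rangle$ for some $t\in(0,1)$ and $y^*\in\partial f(x+th)$. Applying (3) to $x$ and $x+th$, we get

$$f(x+h)-f(x)\ge\langle x^*,h\rangle-\varepsilon\|h\|.$$

This implies (10) for $F$.

Proposition 10 now gives a $q$-smooth $g\le F$ with $\{g=F\}=\Sigma$ and $D_xg=p$ on $\Sigma$. Since $\partial f(x)\ne\emptyset$ for every $x\in U$, both (4) and (5) follow from Lemma 11. □

This completes the proof of Theorem 2. To state its directional counterpart, call a function *G-smooth* if it is Gâteaux differentiable and its derivative is continuous from the norm to the weak\* topology. By the uniform boundedness principle such a function is locally Lipschitz, and its Clarke subdifferential reduces to its derivative.

**Theorem 13** *Let $X$ be a separable Banach space, let $U\subset X$ be open and let $f:U\to\mathbb R$ be locally Lipschitz. The following are equivalent:*

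*(i) $f$ is directionally approximately convex.*

*(ii) $\partial f$ is directionally submonotone.*

*(iii) There is a G-smooth function $g:U\times\mathbb R\to\mathbb R$ satisfying (4).*

*Moreover, $g$ can be chosen so that (5) holds.*

**Proof.** (i)⟹(ii). This is contained in [4, Theorem 13], whose proof is local.

(ii)⟹(iii). Let $(u_j)$ be dense in $B_X$ and take $K=\{\pm2^{-j}u_j:j\ge1\}$. Then $q$ induces the weak\* topology on bounded subsets of $X^*$ and of $Z^*$. Consequently every locally Lipschitz function is $q$-compact, and $q$-smooth means G-smooth.

The space $X$ has an equivalent Gâteaux differentiable norm [7, Chapter II], and such a norm is G-smooth off the origin. Thus each open ball of this norm has the form $\{b>0\}$ with $b\ge0$ bounded, Lipschitz and G-smooth. Every open set is a countable union of such balls, and summing a series we obtain (P$_q$). Proposition 12 gives (4) and (5).

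(iii)⟹(i). Fix $x_0\in U$, a unit vector $e$ and $\varepsilon>0$. By compactness of $[0,1]$, there are $L>0$ and $\delta\in(0,\varepsilon/L]$ such that

$$\|D_xg(x,s)\|\le L,\qquad|\langle D_xg(x,s)-D_xg(x_0,s),e\rangle|\le\varepsilon$$

on $B(x_0,\delta)\times[0,1]$. For a unit vector $u\in B(e,\delta)$ it follows that

$$|\langle D_xg(x,s),u\rangle-\langle D_xg(x_0,s),e\rangle|\le2\varepsilon .$$

On any segment of direction $u$ in $B(x_0,\delta)$, each $g(\cdot,s)$ is therefore the sum of an affine and a $2\varepsilon$-Lipschitz function. So it satisfies (2) there with $4\varepsilon$, and the same is true of $f$. □

With a second parameter, the maximizers can be described by an equation.

**Corollary 14** *Under the hypotheses and equivalent conditions of Theorem 2 (respectively, Theorem 13), there is a $C^1$ (respectively, G-smooth) function $\gamma$ on $U\times\mathbb R^2$ with the following properties. For every $x\in U$ one has $f(x)=\max_{\sigma\in\mathbb R^2}\gamma(x,\sigma)$, every critical point of $\gamma(x,\cdot)$ is a global maximizer, and*

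$$\partial f(x)=\{D_x\gamma(x,\sigma):\ D_\sigma\gamma(x,\sigma)=0\}.$$

**Proof.** Take $g$ satisfying (4) and (5). By (P$_q$) there is a function $\tau\ge0$ on $U\times\mathbb R$, of the same smoothness, which vanishes exactly where $g(x,s)=f(x)$. Put

$$\gamma(x,s,t)=g(x,s)-e^t\tau(x,s).$$

Then $\gamma(x,s,t)\le f(x)$, with equality exactly when $\tau(x,s)=0$, that is, when $\partial\gamma/\partial t=0$. At such points $D\tau=0$, so $D_x\gamma=D_xg$. □

**Examples**

1. *The norm-usco condition in Theorem 2 cannot be omitted.* The norm of an infinite dimensional space is convex, but its subdifferential at $0$ is $B_{X^*}$, which is not norm compact. The proof of (iv)⟹(i) did not use (P), so this norm is never lower-$C^1$.

2. *Theorem 13 fails in every nonseparable space.* Suppose that $\|x\|=\max_{s\in[0,1]}g(x,s)$ near $0$, with $g$ G-smooth. Given $h\in X$, choose $t_k\searrow0$ and maximizers $s_k$ for $t_kh$ which converge to some $s$. Since $g(0,s_k)\le0$, the mean value theorem gives

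   $$\|h\|\le\frac{g(t_kh,s_k)-g(0,s_k)}{t_k}\longrightarrow\langle D_xg(0,s),h\rangle .$$

   So the linear map $h\mapsto\langle D_xg(0,\cdot),h\rangle$ from $X$ into $C[0,1]$ is bounded below, and $X$ is separable.

3. *One parameter does not suffice in Corollary 14, even for a convex function on $\mathbb R^2$.* Let $\phi:\mathbb R\to\mathbb R$ be convex with a dense set of points of nondifferentiability, and let

   $$f(x_1,x_2)=\phi(x_1)+\max\{\phi(x_1),x_2\}.$$

   Suppose that $f(x)=\max_{s\in\mathbb R}g(x,s)$, where $g\in C^1(\mathbb R^3)$ and every critical point of $g(x,\cdot)$ is a global maximizer. The set $M(x)$ of maximizers is then an interval, since otherwise a local minimum between two maximizers would be a forbidden critical point.

   If $M(x)=\{s_0\}$, then for $y$ near $x$ the function $g(y,\cdot)$ has a local, hence global, maximizer $s(y)$, with $s(y)\to s_0$ as $y\to x$. The inequalities

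   $$g(y,s_0)-g(x,s_0)\le f(y)-f(x)\le g(y,s(y))-g(x,s(y))$$

   then show that $f$ is differentiable at $x$.

   But $f$ is not differentiable at any point $c(t)=(t,\phi(t))$. So each $M(c(t))$ contains a rational number. By Baire's theorem, there are a rational $r$ and an open interval $I$ such that $g(c(t),r)=f(c(t))=2\phi(t)$ for $t\in I$. Choose $t\in I$ with $\phi'_-(t)\ne\phi'_+(t)$, and write $D_xg(c(t),r)=(\alpha,\beta)$. One-sided differentiation gives $\alpha+\beta\phi'_\pm(t)=2\phi'_\pm(t)$, whence $\beta=2$. On the other hand, $g(\cdot,r)$ touches $f$ from below at $c(t)$ and $f$ is $1$-Lipschitz in $x_2$, so $\beta\le1$. This is a contradiction.

## References

[1] AZAGRA, D., FRY, R. & KEENER, L., Smooth extensions of functions on separable Banach spaces, *Math. Ann.* **347** (2010), 285-297.

[2] AZAGRA, D. & MUDARRA, C., Global approximation of convex functions by differentiable convex functions on Banach spaces, *J. Convex Anal.* **22** (2015), 1197-1205.

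[3] CLARKE, F.H., Optimization and Nonsmooth Analysis (Wiley, New York, 1983).

[4] DANIILIDIS, A. & GEORGIEV, P., Approximate convexity and submonotonicity, *J. Math. Anal. Appl.* **291** (2004), 292-301.

[5] DANIILIDIS, A., JULES, F. & LASSONDE, M., Subdifferential characterization of approximate convexity: the lower semicontinuous case, *Math. Program.* **116** (2009), 115-127.

[6] DANIILIDIS, A. & MALICK, J., Filling the gap between lower-$C^1$ and lower-$C^2$ functions, *J. Convex Anal.* **12** (2005), 315-329.

[7] DEVILLE, R., GODEFROY, G. & ZIZLER, V., Smoothness and Renormings in Banach Spaces (Longman, Harlow, 1993).

[8] DUDA, J. & ZAJÍČEK, L., Semiconvex functions: representations as suprema of smooth functions and extensions, *J. Convex Anal.* **16** (2009), 239-260.

[9] ENGELKING, R., General Topology (Heldermann, Berlin, 1989).

[10] FABIAN, M., WHITFIELD, J.H.M. & ZIZLER, V., Norms with locally Lipschitzian derivatives, *Israel J. Math.* **44** (1983), 262-276.

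[11] GEORGIEV, P., Submonotone mappings in Banach spaces and applications, *Set-Valued Anal.* **5** (1997), 1-35.

[12] HAYDON, R., Locally uniformly convex norms in Banach spaces and their duals, *J. Funct. Anal.* **254** (2008), 2023-2039.

[13] JIMÉNEZ-SEVILLA, M. & SÁNCHEZ-GONZÁLEZ, L., On smooth extensions of vector-valued functions defined on closed subsets of Banach spaces, *Math. Ann.* **355** (2013), 1201-1219.

[14] LASRY, J.-M. & LIONS, P.-L., A remark on regularization in Hilbert spaces, *Israel J. Math.* **55** (1986), 257-266.

[15] NGAI, H.V., LUC, D.T. & THÉRA, M., Approximate convex functions, *J. Nonlinear Convex Anal.* **1** (2000), 155-176.

[16] NGAI, H.V. & PENOT, J.-P., Approximately convex functions and approximately monotonic operators, *Nonlinear Anal.* **66** (2007), 547-564.

[17] PASYNKOV, B.A., On geometry of continuous maps of countable functional weight, *Fundam. Prikl. Mat.* **4** (1998), 155-164.

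[18] PENOT, J.-P., Favorable classes of mappings and multimappings in nonlinear analysis and optimization, *J. Convex Anal.* **3** (1996), 97-116.

[19] SPINGARN, J.E., Submonotone subdifferentials of Lipschitz functions, *Trans. Amer. Math. Soc.* **264** (1981), 77-89.

[20] VANDERWERFF, J., Smooth approximations in Banach spaces, *Proc. Amer. Math. Soc.* **115** (1992), 113-120.

[21] YOMDIN, Y., On functions representable as a supremum of a family of smooth functions, *SIAM J. Math. Anal.* **14** (1983), 239-246.
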